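\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Bootstrap and Subsampling on an Arbitrary Dataset:\\ a Sparse-plus-Gaussian Theory of High-dimensional Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

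\begin{abstract}
We characterize the distribution of a model that is retrained on one fixed dataset under the bootstrap, subsampling, label resampling or random minibatches. The loss is smooth and may be non-convex, and the number of gradient steps is fixed. The only condition on the covariates is a bound on the operator norm of the design, and the labels follow no model. We obtain three results: i) on every such dataset, and to any accuracy, the ensemble is described by closed equations in which each sample interacts with a bounded number of other samples and with a Gaussian field; ii) the error of any description of this form obeys a dimension-free bound that can be computed from the equations; iii) when this bound shows that no neighbours are needed, the equations reduce to a dynamical mean-field theory with one memory kernel per sample. This is the case for all independent sub-Gaussian covariates, even with adversarial labels.
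\end{abstract}

\section{Introduction}

A common way to put error bars on a learned model is to train it many times and look at the spread of the results. The runs may differ by a bootstrap sample, a subsample, simulated labels or the seed of the optimizer. When the number of parameters is comparable to the number of samples, this spread need not reflect the statistical error \cite{EP}. To interpret it, one has to know what the ensemble computes.

Clart\'e et al.\ \cite{CVD} determined this for regularized generalized linear models. They encode resampling by independent sample weights, and track coupled copies of approximate message passing (AMP). Their analysis uses isotropic Gaussian covariates, a correct model for the labels and a convex loss. They close by asking what happens under misspecification and for structured data.

These questions could be approached with richer random models for the data. We instead keep the data fixed, as the bootstrap does, and use only the randomness of the resampling. The difficulty is that mean-field theory is false on general datasets. If two samples are near duplicates, the prediction at one depends to leading order on the weight of the other. Such strong interactions can also be created during training, between samples that are nearly orthogonal.

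Our main theorem says that strong interactions of this kind are the only obstruction. On any dataset they can be collected in a graph of bounded degree. All remaining interactions, however they are arranged, act as a Gaussian field whose mean and covariance solve explicit equations.

\section{Setting \& motivation}
\label{sec:setting}

Let $\mathcal D=\{(x_i,y_i)_{i\in[n]}\}$ be deterministic, with design matrix $X\in\RR^{n\times d}$ and $n/d$ of order one. We assume that $\|X\|$ is of order one, as it is for the covariates $\NN(0,I_d/d)$ of \cite{CVD}. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms.

Consider a network with first layer $\Theta\in\RR^{d\times k}$ and remaining weights $v\in\RR^{k'}$, where $k,k'$ are fixed. It is trained by a fixed number of steps of
\begin{equation}\label{eq:gd}
\begin{aligned}
\Theta^{j+1}&=(1-\eta\lambda)\Theta^j-\eta\sum_{i=1}^n p_i^j\,x_i\,\nabla_z\ell(y_i^\star,\Theta^{j\top}x_i,v^j)^\top,\\
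v^{j+1}&=v^j-\frac\eta n\sum_{i=1}^n p_i^j\,\nabla_v\ell(y_i^\star,\Theta^{j\top}x_i,v^j).
\end{aligned}
\end{equation}
The loss $\ell(y,z,v)$ has bounded derivatives of orders one to three. This allows logistic regression. It also allows $\tanh$ networks with cross-entropy loss, once $v$ is smoothly clipped to a bounded set.

\subsection{Resampling estimates}

The weights $p_i^j$ and labels $y_i^\star$ are independent across $i$. Unless stated otherwise, $p_i^j=1$ and $y_i^\star=y_i$.
\begin{description}
\item[- Pair bootstrap:] $p_i^j=p_i$ is Poisson with mean one.
\item[- Subsampling:] $p_i^j=p_i$ is Bernoulli with mean $r$.
\item[- Residual resampling:] The $y_i^\star$ are random. Drawing them from a fitted model gives the residual bootstrap. Drawing them from their true conditional law gives the true distribution of the estimator given $X$.
\item[- Deep ensembles:] The $p_i^j$ are Bernoulli minibatch indicators, and $\Theta^0$ has independent rows.
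\end{description}
Let $\hat\Theta$ be the output of a resampled run and $\hat\Theta(\mathcal D)$ that of the original run. With infinitely many replicates the ensemble reports
\begin{equation}\label{eq:bv}
\widehat{\Bias}=d^{-1/2}\|\EE\hat\Theta-\hat\Theta(\mathcal D)\|_F,\qquad
\widehat{\Var}=d^{-1}\EE\|\hat\Theta-\EE\hat\Theta\|_F^2 .
\end{equation}
We want these two numbers, and also the distribution of individual predictions.

\subsection{Training systems}

All these procedures have the following form.

\begin{definition}
A \emph{training system} with parameters $(L,T,m)$ has sites $i\in[N]$ and times $t\in[T]$, and evolves by
\begin{equation}\label{eq:system}
z^t=b^t+\sum_{s<t}K^{ts}g^s,\qquad g_i^t=G_i^t(z_i^1,\dots,z_i^t;\xi_i).
\end{equation}
The vectors $b^t\in\RR^N$ and matrices $K^{ts}\in\RR^{N\times N}$ are deterministic, with $\|K^{ts}\|\le L$. The \emph{seeds} $\xi_i\in\RR^m$ are independent, with $\EE\|\xi_i\|^4\le L$. Each $G_i^t$ is $C^2$, and its first and second partial derivatives are bounded by $L$.
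\end{definition}

To put \eqref{eq:gd} in this form, take one site per sample, with the weights and the resampled label as its seed. Discrete labels are encoded by their indicators. Each gradient step uses $2(k+k')$ times. In the first half, site $i$ receives the entries of $(\Theta^{j\top}x_i,v^j)$. In the second half, it emits those of $p_i^j\nabla\ell$. The blocks $K^{ts}$ are multiples of $XX^\top$ or of $\mathbf 1\mathbf 1^\top/n$. Test points are further sites with $G_i=0$, and a random $\Theta^0$ is emitted by $d$ further sites.

The derivative bounds require bounded weights, so we cap Poisson weights at a level $R$. By induction on $t$, this moves the trajectory in $L^2$ by at most $\sqrt N(CR)^T(\EE(p-R)_+^2)^{1/2}$. For large $R$ this is an arbitrarily small multiple of $\sqrt N$.

\section{Contributions \& related work}

Exact descriptions of resampling in the proportional regime usually assume a random design and a convex objective \cite{EP,CVD,KPD}. For a class of fixed designs, Lei, Bickel and El Karoui \cite{LBE} proved asymptotic normality of convex M-estimators. They did not identify the variance, and they noted that normality fails for ANOVA designs. Malzahn and Opper \cite{MO} and Takahashi and Kabashima \cite{TK} proposed equations for bootstrap averages on a given dataset. These rest on the replica method and the adaptive TAP approximation \cite{OW}, and come without error bounds.

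Our \textbf{main contributions} are the following.
\begin{itemize}
\item Every training system is approximated by an effective process on a graph of bounded degree, driven by a self-consistent Gaussian field (Theorem~\ref{thm:main}). We assume no convexity, and no randomness, incoherence or sparsity of the data.
\item For any choice of graph and couplings, we bound the error by a power of a quantity computed from the effective equations (Theorem~\ref{thm:bound}).
\item We derive single-site dynamical equations for non-convex training on a fixed dataset (Corollary~\ref{cor:single}). They are asymptotically exact for independent sub-Gaussian covariates, uniformly over labels and losses (Proposition~\ref{prop:subg}).
\end{itemize}

\paragraph{Further related work ---} Dynamical mean-field theory is rigorous for designs with Gaussian or independent entries \cite{CCM,GTM,FW}. For quadratic losses, stochastic gradient descent has also been analysed on deterministic data with delocalized resolvents \cite{PPA}. State evolution of AMP extends to delocalized matrices with random signs \cite{DLS,WZF}.

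Gorini, Jones, Kunisky and Pesenti \cite{GJK} treat polynomial first-order methods on certain deterministic delocalized matrices, and ask for minimal assumptions under which effective dynamics exist. For the fluctuations caused by independent seeds, Theorem~\ref{thm:main} shows that a norm bound suffices. It does not contain their results: for constant seeds, our equations reduce to the algorithm itself.

Several ideas are borrowed. Treating strong couplings exactly and weak ones in mean field is the principle of cluster mean-field approximations \cite{KSP} and hybrid AMP \cite{RFG}, where the split is supplied by the user. The divergence-free rewriting in Appendix~\ref{app:bound} follows orthogonal and memory-free AMP \cite{MP,CO}. Gaussianity comes from second-order Poincar\'e inequalities \cite{Cha,NPR}, as in \cite{LBE}. The first step of Appendix~\ref{app:decouple} is related to freeness over the diagonal \cite{ACD}. Lemma~\ref{lem:reg} combines the energy increment of the strong regularity lemma \cite{AFK} with the idea of Kaplansky's density theorem \cite{Kap}.

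\section{Main technical results}

We stack all times, so that \eqref{eq:system} reads $z=b+Kg$ and $g=G(z;\xi)$ in $\RR^{NT}$. A matrix or map is \emph{causal} if its output at time $t$ uses only inputs at times $s\le t$. It is \emph{strictly causal} if it uses only $s<t$. A matrix is \emph{$\Delta$-sparse} if each row and each column has at most $\Delta$ non-zero entries. For a square matrix $P$ we write
\[
\iota(P)=\text{the average over rows $a$ of }\max_b|P_{ab}|.
\]

\subsection{The effective process}

Let $V$ be a strictly causal matrix, which lists the interactions to be treated exactly. Given a field $\omega\in\RR^{NT}$, define $\zeta(\omega;\xi)$ and $\Gamma(\omega;\xi)$ by the recursion
\begin{equation}\label{eq:eff}
\zeta=\omega+V\,G(\zeta;\xi),\qquad \Gamma=G(\zeta;\xi).
\end{equation}
The \emph{effective process} is \eqref{eq:eff} with $\omega\sim\NN(\mu,S)$ independent of $\xi$, where
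\begin{equation}\label{eq:se}
\begin{cases}
\bar g=\EE\,\Gamma(\omega;\xi)\\
\chi=\EE\,\partial_\omega\Gamma(\omega;\xi)\\
\Sigma=\Cov\big(\Gamma(\omega;\xi)-\chi\omega\big)
\end{cases}
\qquad
\begin{cases}
\mu=b+(K-V)\bar g\\
M=(K-V)(I+\chi M)\\
S=M\Sigma M^\top.
\end{cases}
\end{equation}
These equations have exactly one solution. Indeed, $(\mu,S)$ up to time $t$ determines the left group up to time $t$, which determines the right group up to time $t+1$. If $V$ is $\Delta$-sparse, each entry of $\bar g$, $\chi$ and $\Sigma$ is an integral over a number of variables that depends only on $(\Delta,T,m)$.

We define $\Err(V)$ as the sum of three errors, in the mean, the covariance and the law at each site:
\begin{equation}\label{eq:err}
\frac{\|\EE g-\bar g\|}{\sqrt N},\qquad
\frac{\|\Cov(g)-(I+\chi M)\Sigma(I+\chi M)^\top\|_*}{N},\qquad
\frac1N\sum_{i=1}^N\mathcal W_1\big((z_i,\xi_i),(\zeta_i,\xi_i)\big).
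\end{equation}
Here $z_i,\zeta_i\in\RR^T$ are whole trajectories, and $\mathcal W_q$ is the Wasserstein distance of order $q$ between laws.

\subsection{Arbitrary datasets}

\begin{theorem}[Sparse-plus-Gaussian description of resampling]\label{thm:main}
For all $L,T,m$ and $\delta>0$ there is an integer $\Delta$ with the following property. Every training system with parameters $(L,T,m)$, with any number $N$ of sites, admits a strictly causal $\Delta$-sparse matrix $V$ such that
\[
\Err(V)\le\delta .
\]
Moreover, $\|V\|$ is bounded by a constant that depends only on $(L,T,m)$.
\end{theorem}

The choice $V=K$ is always exact, so the content of the theorem is that $\Delta$ does not depend on $N$ or on the data. The proof, in Appendix~\ref{app:main}, chooses $V$ to make the following bound small.

\begin{theorem}[Computable error bound]\label{thm:bound}
There are $C,c>0$, depending only on $(L,T,m)$, such that the following holds for every training system. Let $V$ be strictly causal and $\Delta$-sparse, with $\Delta\ge1$ and $\|V\|\le L$, and let $M$ solve \eqref{eq:se}. For every strictly causal $M'$ with $\|M'\|\le L$,
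\[
\Err(V)\le C\Big(\frac{\|M-M'\|_F}{\sqrt N}\Big)^{c}+C\Delta^{C}\iota(M')^{c}.
\]
\end{theorem}

Thus the effective process is accurate as soon as the entries of $M$ are small, even though $\|M\|$ is typically of order one. The proof is in Appendices~\ref{app:decouple} and~\ref{app:bound}.

\subsection{Single-site equations}

Written in blocks, the equation for $M$ is
\begin{equation}\label{eq:R}
M^{ts}=R^{ts}-V^{ts},\qquad R^{ts}=K^{ts}+\sum_{s<r<t}(K-V)^{tr}(\chi M)^{rs}.
\end{equation}
Order the pairs $(t,s)$ by increasing $t$, and then by decreasing $s$. The matrix $R^{ts}$ depends only on earlier blocks of $V$, so $V$ can be chosen while the equations are being solved.

The \emph{single-site equations} take $V^{ts}=\diag(R^{ts})$. They also replace $\Sigma$, in $S=M\Sigma M^\top$ and in \eqref{eq:err}, by its site-diagonal part, in which all entries between different sites are set to zero. Each site then follows its own process,
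\begin{equation}\label{eq:single}
\zeta_i^t=\omega_i^t+\sum_{s<t}V_{ii}^{ts}\,G_i^s(\zeta_i^1,\dots,\zeta_i^s;\xi_i).
\end{equation}
Let $S^\circ$ be $S$ with its site-diagonal part removed.

\begin{corollary}[Dynamical mean-field theory on a fixed dataset]\label{cor:single}
For every training system, the error of the single-site equations is at most $C(\iota(M)+\iota(S^\circ))^c$, where $C,c>0$ depend only on $(L,T,m)$.
\end{corollary}

\begin{proposition}[Sub-Gaussian covariates, arbitrary labels]\label{prop:subg}
Let $X$ have independent rows $x_1,\dots,x_N\in\RR^d$, with $1/L\le N/d\le L$. Assume that $\mathbb P(|u^\top x_i|>s)\le2e^{-ds^2/L}$ for all unit vectors $u$ and all $s>0$. Consider all training systems with parameters $(L,T,m)$ whose blocks $K^{ts}$ are linear combinations of $I$, $XX^\top$, $(XX^\top)^{1/2}$ and $\mathbf 1\mathbf 1^\top/N$, with coefficients bounded by $L$. As $N\to\infty$, the supremum of the single-site error over these systems tends to zero in probability.
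\end{proposition}

The coordinates of $x_i$ may be dependent. Because of the supremum, the labels may be chosen after seeing $X$. The square root accounts for a Gaussian $\Theta^0$. Both results are proved in Appendix~\ref{app:single}.

\section{Discussions and main findings}

\paragraph{Bias and variance --} Viewed as a vector, the output of \eqref{eq:gd} is $\hat\Theta=\vartheta+Jg$, where $\vartheta$ and $J$ are deterministic and $\|J\|$ is bounded. Theorem~\ref{thm:main} therefore gives, on every dataset,
\[
\widehat{\Bias}=\frac{\|\vartheta+J\bar g-\hat\Theta(\mathcal D)\|}{\sqrt d}+O(\delta),\qquad
\widehat{\Var}=\frac1d\tr\big[J(I+\chi M)\Sigma(I+\chi M)^\top J^\top\big]+O(\delta).
\]
The regularized logistic estimator of \cite{CVD} is covered too. By strong convexity, capping the weights moves it by at most $\|X\|\,\|(p-R)_+\|/\lambda$. With capped weights, gradient descent converges to it at a geometric rate that does not depend on $n$.

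\paragraph{Misspecification and structure --} These two departures from the model of \cite{CVD} have different effects. On independent sub-Gaussian covariates, no choice of labels changes the form \eqref{eq:single} of the theory. There $\zeta_i=\omega_i$ at a test point, and also at a training point of weight zero. At most such points, the first-layer outputs are therefore asymptotically Gaussian across the ensemble, even for a non-convex loss. Structure in the covariates can change the form of the theory. By Theorem~\ref{thm:main}, it can only add boundedly many neighbours to each sample.

\paragraph{The sparse part is necessary --} It cannot be found by looking for large entries of $K$. Index the sites by $\mathbb F_2^{\,l}$, let $H$ be the orthogonal Walsh--Hadamard matrix, and fix $j\ne0$. With independent random signs as seeds, put
\[
g^1=\xi,\qquad z^2=Hg^1,\qquad g_i^2=(-1)^{\langle i,j\rangle}z_i^2,\qquad z^3=Hg^2 .
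\]
All entries of $K$ are at most $N^{-1/2}$ in modulus, yet $z_i^3=\xi_{i+j}$. For any site-diagonal $V$, the variable $\zeta_i^3$ is Gaussian given $\xi_i$, so the error stays bounded away from zero. The recursion \eqref{eq:R} finds the missing edges: with $V^{21}=V^{32}=0$, the matrix $R^{31}$ is the permutation $i\mapsto i+j$.

\paragraph{Frequentist variance --} The fixed-data theory also bears on the variance over fresh datasets. Draw a pool of $n/r$ independent examples and train on each with probability $r$. Conditioning on the pool multiplies the squared norm of a Hoeffding component of order $l$ by at most $r^l$. Hence
\[
(1-r)\Var(\hat\Theta)\le\EE\Var(\hat\Theta\mid\text{pool})\le\Var(\hat\Theta),
\]
and Theorem~\ref{thm:main} describes the inner variance on every pool of bounded operator norm.

\section{Conclusion \& Perspectives}

For any dataset of bounded operator norm, the randomness of resampling reaches a typical prediction through boundedly many samples and a Gaussian field. Equations \eqref{eq:se} determine both contributions.

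The result has limits. The number of steps and the width are fixed, the updates are smooth, and errors are averaged over sites. The bound on $\Delta$ comes from a regularity argument and is extremely large, so in practice one would choose $V$ directly and examine $M$. Finally, we describe what resampling computes and do not correct it. It would be interesting to find the true growth of $\Delta$ as $\delta\to0$, and to reach training times that grow with the dimension.

\appendix

\section{Gaussian decoupling}
\label{app:decouple}

For a function $Y$ of a standard Gaussian vector we use the Poincar\'e inequality $\Var Y\le\EE\|\nabla Y\|^2$ and its consequence $\EE(Y-\EE Y)^4\le C\,\EE\|\nabla Y\|^4$. We also need the following form of the second-order inequality of \cite{Cha,NPR}.

\begin{lemma}\label{lem:sopi}
Let $Y=(Y_1,\dots,Y_r)$ be centred $C^2$ functions of a standard Gaussian vector $\gamma$. Assume $\|\nabla Y_k\|\le\Lambda$, with $\Lambda\ge1$, and $\EE\|\nabla^2Y_k\|^2\le\alpha^2$. Let $Y^\circ$ be a centred Gaussian vector with the same variances as $Y$, and with covariances within $\alpha$ of those of $Y$. If $\psi$ is $C^2$ and $|\partial_k\partial_l\psi(y)|\le A(1+\|y\|)$ for all $k,l$, then
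\[
|\EE\psi(Y)-\EE\psi(Y^\circ)|\le3Ar^3\Lambda^2\alpha .
\]
\end{lemma}

\begin{proof}
Let $\gamma'$ be an independent copy of $\gamma$, and put
\[
\tau_{kl}=\int_0^1\big\langle\nabla Y_k(s\gamma+\sqrt{1-s^2}\,\gamma'),\nabla Y_l(\gamma)\big\rangle\,ds .
\]
The Gaussian covariance identity gives $\EE[Y_k\varphi(Y)]=\sum_l\EE[\tau_{kl}\partial_l\varphi(Y)]$. In particular $\EE\tau_{kl}=\Cov(Y_k,Y_l)$. By the Poincar\'e inequality, $\Var\tau_{kl}\le4\Lambda^2\alpha^2$. Take $Y^\circ$ independent of $(\gamma,\gamma')$ and set $Y(s)=\sqrt s\,Y+\sqrt{1-s}\,Y^\circ$. Then
\[
\frac{d}{ds}\EE\psi(Y(s))=\frac12\sum_{k,l}\EE\big[(\tau_{kl}-\Cov(Y_k^\circ,Y_l^\circ))\,\partial_k\partial_l\psi(Y(s))\big].
\]
Apply Cauchy--Schwarz and $\EE\|Y(s)\|^2\le r\Lambda^2$.
\end{proof}

A family of functions is \emph{$\Lambda$-local} if each member depends on at most $\Lambda$ scalar variables, and each variable enters at most $\Lambda$ members.

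\begin{proposition}\label{prop:decouple}
Let $\Lambda\ge2$, and let $M$ be strictly causal with $\|M\|\le\Lambda$ and $\varepsilon=\iota(M)\le1$. Let $h:\RR^{NT}\times\RR^N\to\RR^{NT}$ be $\Lambda$-local, causal in its first argument, and $C^2$ with first and second partial derivatives bounded by $\Lambda$. For $\gamma\sim\NN(0,I_N)$ define
\[
w=Mu,\qquad u=h(w,\gamma),\qquad F=\partial_wh(w,\gamma).
\]
Assume that $\EE u=0$ and $\EE F=0$. Let $W\sim\NN(0,\Cov w)$ be independent of $\gamma$, and put $U=h(W,\gamma)$. There are $C,c>0$, depending only on $T$, such that:
\begin{itemize}
\item[(a)] for every $\Lambda$-local family of $\Lambda$-Lipschitz functions $\varphi_k$,
\[
\frac1N\sum_k|\EE\varphi_k(w,\gamma)-\EE\varphi_k(W,\gamma)|\le\Lambda^C\varepsilon^c;
\]
\item[(b)] $\frac1N\|\Cov u-\Cov U\|_F^2\le\Lambda^C\varepsilon^c$.
\end{itemize}
\end{proposition}

\begin{proof}
Call a quantity \emph{bounded} if it is at most $\Lambda^C$, and \emph{small} if it is at most $\Lambda^C\varepsilon^c$. The exponents change a number of times that depends only on $T$. A deterministic $NT\times NT$ matrix $P$ is \emph{flat} if $\|P\|$ is bounded and $\iota(P)$ is small. We write $P_a$ for row $a$, viewed as a column vector.

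By locality, $F$ and $\partial_\gamma h$ have bounded absolute row and column sums, hence bounded norms. The matrix $FM$ is strictly causal, so
\begin{equation}\label{eq:jac}
\partial_\gamma u=\sum_{k<T}(FM)^k\,\partial_\gamma h
\end{equation}
has bounded norm. By the Poincar\'e inequality, $\Cov u$, $\Cov w$ and $\Cov U$ have bounded norms. As $\EE u=0$, each $|h_a(0,0)|$ is bounded. By locality again, $\gamma\mapsto F$ has a bounded Lipschitz constant for the Frobenius norm.

\emph{Step 1: back-propagated vectors have small entries.} For a deterministic vector $x$ of bounded norm, put
\[
x^{(k)}=(M^\top F^\top)^kx,\qquad \alpha_k(x)=\EE\max_{l\le k}\|x^{(l)}\|_\infty^2,\qquad\alpha_{-1}(x)=0 .
\]
We claim that, for every flat $P$ and every $k<T$, the average over $a$ of $\alpha_k(P_a)$ is small.

The derivative of $x^{(k)}$ in a direction $e$ is
\[
\sum_{l<k}(M^\top F^\top)^{k-1-l}M^\top(\partial_eF)^\top x^{(l)} .
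\]
For any vector $y$, locality gives $\|(\partial_eF)^\top y\|^2\le\Lambda\sum_{a,b}(\partial_eF_{ab})^2y_a^2$. For a unit vector $e$, this is at most $\Lambda^C\|y\|_\infty^2$. Its sum over an orthonormal basis of directions is at most $\Lambda^C\|y\|^2$. The Jacobian $\mathcal J$ of $x^{(k)}$ therefore satisfies
\[
\|\mathcal J\|\le\Lambda^C\max_{l<k}\|x^{(l)}\|_\infty,\qquad\|\mathcal J\|_F\le\Lambda^C .
\]
The fourth powers of its row norms sum to at most $\|\mathcal J\|^2\|\mathcal J\|_F^2$. The two Poincar\'e inequalities now give
\begin{equation}\label{eq:fluct}
\|\Cov x^{(k)}\|\le\Lambda^C\alpha_{k-1}(x),\qquad
\EE\|x^{(k)}-\EE x^{(k)}\|_4^4\le\Lambda^C\alpha_{k-1}(x).
\end{equation}

Next we bound the mean. Let $\Psi_k=\EE(M^\top F^\top)^k$ for $k\ge1$. Column $a$ of $\Psi_k$ is $\sum_b\EE[F_{ab}M_b^{(k-1)}]$. This sum has at most $\Lambda$ terms, and each $b$ occurs in at most $\Lambda$ columns. Since $\EE F_{ab}=0$, each term is a covariance. By \eqref{eq:fluct}, its norm is at most $\Lambda^C\alpha_{k-2}(M_b)^{1/2}$. Hence
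\[
\sum_a\|\EE P_a^{(k)}\|^2=\|\Psi_kP^\top\|_F^2\le\|P\|^2\|\Psi_k\|_F^2\le\Lambda^C\sum_b\alpha_{k-2}(M_b).
\]
Also by \eqref{eq:fluct},
\[
\alpha_k(x)\le\alpha_{k-1}(x)+2\|\EE x^{(k)}\|^2+\Lambda^C\alpha_{k-1}(x)^{1/2}.
\]
We have $\alpha_0(P_a)\le\|P\|\,\|P_a\|_\infty$, and $M$ is flat. The claim follows by induction on $k$, carried out for $M$ and $P$ together.

\emph{Step 2: joint Gaussianity.} Put $\hat x=\sum_{k<T}x^{(k)}$ and $\rho(x)=(\EE\|\hat x\|_\infty^2)^{1/2}$. By Step 1, $\rho(P_a)$ is small on average for flat $P$. Let $Z$ be the Jacobian of $\gamma\mapsto(w,\gamma)$. Differentiating $u=h(Mu,\gamma)$ twice gives $\nabla^2u_a=\sum_b(FM)_{ab}\nabla^2u_b+Z^\top\nabla^2h_aZ$. Together with \eqref{eq:jac}, this yields
\[
\nabla(x^\top u)=(\partial_\gamma h)^\top\hat x,\qquad
\nabla^2(x^\top u)=Z^\top\Big(\sum_a\hat x_a\nabla^2h_a\Big)Z .
\]
By locality, each entry of this gradient and the norm of this Hessian are at most $\Lambda^C\|\hat x\|_\infty$. In particular $|\Cov(x^\top u,\gamma_j)|=|\EE\,\partial_j(x^\top u)|\le\Lambda^C\rho(x)$.

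Let $Y$ consist of boundedly many variables $x_k^\top u$, followed by boundedly many coordinates of $\gamma$. Let $Y^\circ$ be Gaussian, with the same covariance within each of the two groups, and with the groups independent. Lemma~\ref{lem:sopi} gives
\begin{equation}\label{eq:clt}
|\EE\psi(Y)-\EE\psi(Y^\circ)|\le\Lambda^C\sum_k\rho(x_k)
\quad\text{if all }|\partial_k\partial_l\psi(y)|\le\Lambda^C(1+\|y\|).
\end{equation}
If $\psi$ only has a bounded Lipschitz constant, we mollify it at scale $(\sum_k\rho(x_k))^{1/2}$ and obtain the bound $\Lambda^C(\sum_k\rho(x_k))^{1/2}$. Since $w_b=M_b^\top u$, summing over a local family proves (a).

\emph{Step 3: the matrix $Q=\Cov u-\Cov U$ is flat.} Let $\rho_a$ be the sum of $\rho(M_b)$ over the variables $w_b$ that enter $h_a$. The average $\bar\rho$ of the $\rho_a$ is small. Applying \eqref{eq:clt} to $h_a$ and to $h_ah_b$ gives $|Q_{ab}|\le\Lambda^C(\rho_a+\rho_b)$. The columns with $\rho_b>\bar\rho^{1/2}$ form a fraction at most $\bar\rho^{1/2}$ of all columns, and each has norm at most $\|Q\|$. By Cauchy--Schwarz, they contribute at most $\|Q\|\bar\rho^{1/4}$ to $\iota(Q)$. The other columns contribute at most $\Lambda^C(\bar\rho+\bar\rho^{1/2})$.

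\emph{Step 4: testing $Q$ against itself.} We have
\begin{equation}\label{eq:QQ}
\|Q\|_F^2=\sum_a\Cov(u_a,Q_a^\top u)-\sum_a\Cov(U_a,Q_a^\top U).
\end{equation}
For a term of the first sum, apply \eqref{eq:clt} to the arguments of $h_a$ together with $Q_a^\top u$. Under the Gaussian law, integrate by parts in the first group of variables. This gives
\[
\Big|\Cov(u_a,Q_a^\top u)-\sum_b\EE[\partial_{w_b}h_a(W,\gamma)]\Cov(w_b,Q_a^\top u)\Big|\le\Lambda^C\big(\rho_a+\rho(Q_a)\big).
\]
Since $\EE F_{ab}=0$, the Lipschitz form of \eqref{eq:clt} gives $|\EE\,\partial_{w_b}h_a(W,\gamma)|\le\Lambda^C\rho_a^{1/2}$. As $Q$ is flat, the terms of the first sum are small on average.

For the second sum, write $W=(\Cov w)^{1/2}\gamma'$ with $\gamma'$ standard Gaussian. As a function of $(\gamma',\gamma)$, the variable $Q_a^\top(U-\EE U)$ has bounded gradient. By locality, the norm of its Hessian and its derivative in each $\gamma_j$ are at most $\Lambda^C\|Q_a\|_\infty$. The arguments of $h_a$ are now linear functions. Lemma~\ref{lem:sopi} and the same integration by parts give
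\[
|\Cov(U_a,Q_a^\top U)|\le\Lambda^C\big(\|Q_a\|_\infty+\rho_a^{1/2}\big),
\]
which is small on average. Now (b) follows from \eqref{eq:QQ}.
\end{proof}

\section{Derivation of the error bound}
\label{app:bound}

Here $C,c$ depend only on $(L,T,m)$. In particular they do not depend on $\Delta$. We write $\nn{Y}=(\EE\|Y\|^2/N)^{1/2}$, and $Y^{\le t}$ for the restriction of $Y$ to times at most $t$.

To cover Corollary~\ref{cor:single} as well, let $\Sigma'$ be either $\Sigma$ or its site-diagonal part. We use $\Sigma'$ in the equation for $S$ and in \eqref{eq:err}. Put
\[
\varepsilon_0=\big(\|\Sigma-\Sigma'\|_*/N\big)^{1/2},\qquad
\varepsilon_1=\|M-M'\|_F/\sqrt N,\qquad\varepsilon_2=\iota(M').
\]
We prove
\begin{equation}\label{eq:goal}
\Err(V)\le C\big(\varepsilon_0+\varepsilon_1^c+\Delta^C\varepsilon_2^c\big).
\end{equation}
The case $\Sigma'=\Sigma$ is Theorem~\ref{thm:bound}.

\subsection{An exact rewriting}

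The maps $\zeta$ and $\Gamma$ are $C$-Lipschitz in $(\omega,\xi)$, by induction on $t$. Hence $\|\chi\|\le C$, and $M=\sum_{k<T}((K-V)\chi)^k(K-V)$ has norm at most $C$. Define
\[
f(w;\xi)=\Gamma(\mu+w;\xi)-\bar g-\chi w .
\]
This map is causal and $C$-Lipschitz. Since $V$ is $\Delta$-sparse, $f$ and $\zeta$ are $C\Delta^C$-local, and their first and second partial derivatives are bounded by $C\Delta^C$. For $W=\omega-\mu$, equations \eqref{eq:se} say that
\begin{equation}\label{eq:centred}
\EE f(W;\xi)=0,\qquad\EE\,\partial_wf(W;\xi)=0,\qquad\Cov f(W;\xi)=\Sigma .
\end{equation}

In the true system, put $w=z-Vg-\mu$. Then $z=\zeta(\mu+w;\xi)$ and $g=\bar g+\chi w+f(w;\xi)$. Also $w=(K-V)(g-\bar g)$. Solving for $w$ gives the identities
\begin{equation}\label{eq:exact}
w=Mf(w;\xi),\qquad g=\bar g+(I+\chi M)f(w;\xi).
\end{equation}
By induction on $t$, every vector $y$ satisfies
\begin{equation}\label{eq:stab}
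\|y-w\|\le C\|y-Mf(y;\xi)\|.
\end{equation}

Since $f(W;\xi)$ is centred and $f$ is Lipschitz, $\nn{f(W;\xi)^{\le t}}\le C(1+\nn{W^{\le t}})$. Since $\Sigma'$ and $\Sigma$ have the same diagonal, $\nn{W^{\le t+1}}\le C\nn{f(W;\xi)^{\le t}}$. So $\nn{W}$ and $\nn{f(W;\xi)}$ are at most $C$. By \eqref{eq:stab} with $y=W$, so are $\nn{w}$ and $\nn{f(w;\xi)}$. It follows that $\Err(V)\le C$ in all cases, and we may assume $\varepsilon_2\le1$.

\subsection{An auxiliary system with Gaussian seeds}

Fix $\beta\in(0,1]$. Replace $\xi_i$ by zero when $\|\xi_i\|>1/\beta$, and round the result to $\beta\mathbb Z^m$. The mean square error is at most $C\beta^2$, and the rounded seed takes at most $C\beta^{-2m}$ values. Represent it as a step function of a variable $\gamma_i\sim\NN(0,1)$, with one interval per value, and with the pairs $(\xi_i,\gamma_i)$ independent.

Mollify this step function at scale $\beta^{2m+4}$. This changes it by at most $C/\beta$, on an event of probability at most $C\beta^4$. We obtain smooth maps $q_i:\RR\to\RR^m$ with
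\[
\EE\|\xi_i-q_i(\gamma_i)\|^2\le C\beta^2,\qquad\|q_i'\|_\infty+\|q_i''\|_\infty\le C\beta^{-C}.
\]

Define $h(y,\gamma)=f(y;q(\gamma))-\nu-By$, where
\[
\tilde w=M'u,\qquad u=h(\tilde w,\gamma),\qquad
\nu=\EE f(\tilde w;q(\gamma)),\qquad B=\EE\,\partial_wf(\tilde w;q(\gamma)).
\]
This is a recursion in time: $u^{\le t-1}$ determines $\tilde w^{\le t}$, which determines the rows of $\nu$, $B$ and $u$ at time $t$. By induction, $\EE\tilde w=0$ and $\EE u=0$. Also $\EE\,\partial_wh(\tilde w,\gamma)=0$. The matrix $B$ has norm at most $C$ and respects the locality pattern of $f$.

Let $\tilde W\sim\NN(0,\Cov\tilde w)$ be independent of $(\xi,\gamma)$, and put $U=h(\tilde W,\gamma)$. The map $h$ is $C$-Lipschitz in $y$ and $C\beta^{-C}$-Lipschitz in $\gamma$. The Poincar\'e inequality gives $\|\Cov u\|+\|\Cov U\|\le C\beta^{-C}$, with no dependence on $\Delta$. Therefore
\begin{equation}\label{eq:frob}
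\nn{(M-M')u}+\nn{(M-M')(U-\EE U)}\le C\beta^{-C}\varepsilon_1 .
\end{equation}

Proposition~\ref{prop:decouple} applies to $(M',h)$ with $\Lambda=C(\Delta/\beta)^C$. We write $\kappa$ for any quantity of the form $C(\Delta/\beta)^C\varepsilon_2^c$. Apply part (a) to the entries of $h$ and of $\partial_wh$, and use $\|\cdot\|_*\le\sqrt{NT}\|\cdot\|_F$ in part (b). This gives
\begin{equation}\label{eq:kappa}
\nn{\EE U}+\nn{\EE[\partial_wh(\tilde W,\gamma)]\,\tilde W}+\big(\|\Cov u-\Cov U\|_*/N\big)^{1/2}\le\kappa .
\end{equation}

\subsection{Comparison of the Gaussian fields}

We use two facts. First, for random vectors $Y,Y'$ on one probability space,
\[
\mathcal W_2\big(\NN(0,\Cov Y),\NN(0,\Cov Y')\big)^2\le\EE\|Y-Y'\|^2 .
\]
To see this, take a centred Gaussian vector with the covariance of $(Y,Y')$. Second, for positive semidefinite $A,A'$,
\[
\mathcal W_2\big(\NN(0,A),\NN(0,A')\big)^2\le\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*,
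\]
where the last step is the Powers--St{\o}rmer inequality \cite{PS}.

Let $d_t=N^{-1/2}\mathcal W_2(\tilde W^{\le t},W^{\le t})$, so that $d_1=0$. Fix $t$, and choose an optimal coupling that is jointly Gaussian and independent of $(\xi,\gamma)$. In this paragraph, all vectors are restricted to times at most $t$. The vector $D=f(\tilde W;q(\gamma))-f(W;\xi)$ satisfies $\nn{D}\le C(d_t+\beta)$, and
\[
U-f(W;\xi)=D-(\nu+B\tilde W).
\]
Let $\Pi$ be the $L^2$ projection onto affine functions of $(\tilde W,W)$. Gaussian integration by parts gives $\Pi f(W;\xi)=0$ by \eqref{eq:centred}, and $\nn{\Pi U}\le\kappa$ by \eqref{eq:kappa}. Applying $\Pi$ to the last display yields $\nu+B\tilde W=\Pi D-\Pi U$. Hence
\begin{equation}\label{eq:proj}
\nn{(\nu+B\tilde W)^{\le t}}+\nn{(U-f(W;\xi))^{\le t}}\le C(d_t+\beta+\kappa).
\end{equation}

Now compare, up to time $t+1$, the centred Gaussian laws with covariances
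\[
\Cov\tilde w=M'\Cov(u)M'^\top,\qquad\Cov(M'U),\qquad\Cov(Mf(W;\xi))=M\Sigma M^\top,\qquad S=M\Sigma'M^\top .
\]
We use the second fact for the first and last comparisons, and the first fact for the middle one. By strict causality, the middle one involves $U$ and $f$ only up to time $t$. With \eqref{eq:frob}--\eqref{eq:proj} we obtain
\[
d_{t+1}\le C(d_t+e),\qquad e=\beta+\varepsilon_0+\beta^{-C}\varepsilon_1+\kappa .
\]
Thus $d_T\le Ce$, and the left side of \eqref{eq:proj} at $t=T$ is at most $Ce$.

\subsection{Conclusion}

We may assume $e\le1$. The vectors $\tilde w$ and $\tilde W$ have the same mean and covariance, so $\nn{\nu+B\tilde w}\le Ce$. Therefore the vector
\[
\tilde w-Mf(\tilde w;\xi)=(M'-M)u+M\big[f(\tilde w;q(\gamma))-f(\tilde w;\xi)\big]-M(\nu+B\tilde w)
\]
has $\nn{\cdot}$ at most $Ce$. By \eqref{eq:stab},
\begin{equation}\label{eq:close}
\nn{w-\tilde w}+\nn{f(w;\xi)-u}\le Ce .
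\end{equation}
We now bound the three terms of \eqref{eq:err}.

\emph{Mean.} By \eqref{eq:exact} and $\EE u=0$, we have $\EE g-\bar g=(I+\chi M)\,\EE[f(w;\xi)-u]$. Its norm is at most $Ce\sqrt N$.

\emph{Covariance.} We have $\|\Cov Y-\Cov Y'\|_*\le N\nn{Y-Y'}(\nn{Y}+\nn{Y'})$. Compare successively $f(w;\xi)$, $u$, $U$ and $f(W;\xi)$, using \eqref{eq:close}, \eqref{eq:kappa} and \eqref{eq:proj}. This gives $\|\Cov f(w;\xi)-\Sigma'\|_*\le CeN$. Now apply \eqref{eq:exact}.

\emph{Laws.} Let the $\psi_i$ be $1$-Lipschitz, and put $\Phi(y,\xi)=\frac1N\sum_i\psi_i(\zeta_i(\mu+y;\xi),\xi_i)$. Compare successively the expectations of $\Phi$ at
\[
(w,\xi),\qquad(\tilde w,q(\gamma)),\qquad(\tilde W,q(\gamma)),\qquad(W,\xi).
\]
The first and last differences are at most $Ce$, because $\zeta$ is $C$-Lipschitz. The middle one is at most $\kappa$, by Proposition~\ref{prop:decouple}(a). Taking the supremum over the $\psi_i$ bounds the third term by $Ce$.

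We have shown that $\Err(V)\le C(\varepsilon_0+\beta+\beta^{-C}x)$ for all $\beta\in(0,1]$, where $x=\varepsilon_1+\Delta^C\varepsilon_2^c$. If $x\le1$, we optimize over $\beta$. If $x>1$, we use $\Err(V)\le C$. This proves \eqref{eq:goal}. \qed

\section{Derivation of the result for arbitrary datasets}
\label{app:main}

In view of \eqref{eq:R}, we need to split a matrix into a sparse part and a part with small entries. Thresholding does not suffice. It can increase the operator norm, and the constants of Theorem~\ref{thm:bound} would then depend on the threshold. The next lemma keeps the norm under control. We write $|Y|=\|Y\|_F/\sqrt N$.

\begin{lemma}\label{lem:reg}
Let $\beta>0$, $\Delta_0\in\mathbb N$ and $\epsilon:\mathbb N\to(0,1]$. There is $\Delta_*=\Delta_*(\beta,\Delta_0,\epsilon)$ such that, for every $N$ and every $R\in\RR^{N\times N}$ with $\|R\|\le1$, there are $\Delta\in[\Delta_0,\Delta_*]$, a $\Delta$-sparse matrix $V$ and a matrix $M'$ with
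\[
\|V\|\le1,\qquad\|M'\|\le2,\qquad\iota(M')\le\epsilon(\Delta),\qquad|R-V-M'|\le\beta .
\]
\end{lemma}

\begin{proof}
Let $\mathcal S_\Delta$ be the compact set of $\Delta$-sparse matrices of norm at most one.

\emph{One improvement.} Suppose that $V\in\mathcal S_\Delta$ and $\iota(R-V)>\tau$. Let $Y$ keep the entries of $R-V$ that exceed $\tau/2$ in modulus. The rows and columns of $R-V$ have norm at most $2$. So $Y$ is $16/\tau^2$-sparse, and its absolute row and column sums give $\|Y\|\le8/\tau$. Since $\iota(R-V)\le\tau/2+|Y|$, the matrix $Z=V+Y$ satisfies
\[
|R-Z|^2=|R-V|^2-|Y|^2\le|R-V|^2-\tau^2/4 .
\]
Let $Z'$ be obtained from $Z$ by replacing each singular value $\sigma$ with $\min(\sigma,1)$. This is the Frobenius projection onto the convex set $\{\|\cdot\|\le1\}$, which contains $R$. Hence $|R-Z'|\le|R-Z|$.

By the Weierstrass theorem there is a polynomial $\pi$, depending only on $\tau$, such that on $[0,1+8/\tau]$
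\[
|\sigma\pi(\sigma^2)|\le1,\qquad|\sigma\pi(\sigma^2)-\min(\sigma,1)|\le\tau^2/32 .
\]
Put $V^+=Z\pi(Z^\top Z)$. Sums and products of sparse matrices are sparse, so $V^+\in\mathcal S_{\Delta^+}$, where $\Delta^+$ depends only on $(\Delta,\tau)$. Since $\|V^+-Z'\|\le\tau^2/32$,
\[
|R-V^+|^2\le|R-V|^2-\tau^2/8 .
\]

\emph{Iteration.} The improvement can be repeated at most $32/\tau^2$ times. So there is a function $\Phi$ such that every $V\in\mathcal S_\Delta$ has a companion $V'\in\mathcal S_{\Phi(\Delta,\tau)}$ with $|R-V'|\le|R-V|$ and $\iota(R-V')\le\tau$.

\emph{Choice of scale.} The function $E(\Delta)=\min_{V\in\mathcal S_\Delta}|R-V|^2$ is non-increasing, with values in $[0,1]$. Put $\Delta_{k+1}=\Delta_k+\Phi(\Delta_k,\epsilon(\Delta_k))$. For some $k\le\lceil4/\beta^2\rceil$ we have $E(\Delta_k)-E(\Delta_{k+1})\le\beta^2/4$. Let $V$ attain $E(\Delta_k)$, and let $V'$ be its companion for $\tau=\epsilon(\Delta_k)$. Their average lies in $\mathcal S_{\Delta_{k+1}}$. By the parallelogram law,
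\[
|V-V'|^2=2|R-V|^2+2|R-V'|^2-4\Big|R-\frac{V+V'}2\Big|^2\le4E(\Delta_k)-4E(\Delta_{k+1})\le\beta^2 .
\]
Take $\Delta=\Delta_k$ and $M'=R-V'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Number the pairs $(t,s)$ as $p=1,\dots,P$, in the order given after \eqref{eq:R}. Write $R_p$, $V_p$ and $M'_p$ for the corresponding blocks. The blocks of $\chi$ and $M$ that enter $R_p$ have norms bounded in terms of $(L,T,m)$ and the norms of $V_1,\dots,V_{p-1}$. So there are constants $L_1,\dots,L_P$, depending only on $(L,T,m)$, such that
\begin{equation}\label{eq:norms}
\|V_{p'}\|\le L_{p'}\text{ for all }p'<p\quad\Longrightarrow\quad\|R_p\|\le L_p .
\end{equation}

We obtain $V_p$ and $M_p'$ by applying Lemma~\ref{lem:reg} to $R_p/L_p$ and rescaling. Then $\|V\|$ and $\|M'\|$ are bounded in terms of $(L,T,m)$, whichever parameters we use in the lemma. Apply Theorem~\ref{thm:bound} with $L$ enlarged to this bound. It provides $\beta>0$ and a non-increasing function $\epsilon:\mathbb N\to(0,1]$, depending only on $(L,T,m,\delta)$, such that $\Err(V)\le\delta$ whenever, for some $\Delta$ and all $p$,
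\begin{equation}\label{eq:need}
V_p\text{ is $\Delta$-sparse},\qquad|R_p-V_p-M_p'|\le L_p\beta,\qquad\iota(M_p')\le L_p\,\epsilon(\Delta).
\end{equation}

The early blocks must anticipate the sparsity of the later ones. Define backwards
\[
B_P(\Delta)=\Delta,\qquad
B_{p-1}(\Delta)=\max\big\{B_p(\Delta'):\Delta\le\Delta'\le\Delta_*(\beta,\Delta,\epsilon\circ B_p)\big\}.
\]
Start from $\Delta_0=1$. At step $p$, apply the lemma with parameters $(\beta,\Delta_{p-1},\epsilon\circ B_p)$, and call the resulting sparsity $\Delta_p$. The sequence $\Delta_p$ is non-decreasing, and $B_p(\Delta_p)$ is non-increasing. Hence
\[
\Delta_P\le B_p(\Delta_p)\le B_0(1)\qquad\text{for all }p .
\]
In particular $\iota(M_p')\le L_p\,\epsilon(B_p(\Delta_p))\le L_p\,\epsilon(\Delta_P)$. So \eqref{eq:need} holds with $\Delta=\Delta_P$. The matrix $V$ is $TB_0(1)$-sparse, and $B_0(1)$ depends only on $(L,T,m,\delta)$.
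\end{proof}

\section{Derivation of the single-site results}
\label{app:single}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Taking the diagonal does not increase the norm, so $\|V\|\le C$ by \eqref{eq:norms}. We apply \eqref{eq:goal} with $\Delta=T$, $M'=M$ and $L$ enlarged. It remains to bound $\varepsilon_0$.

Write $S_{ij}$ and $\Sigma_{ij}$ for the $T\times T$ blocks between sites $i$ and $j$. The components of $f$ at site $i$ are $C$-Lipschitz functions of $(W_i,\xi_i)$ alone. So $\|\Sigma_{ii}^{\le t}\|\le C(1+\|S_{ii}^{\le t}\|)$, and induction on $t$ gives $\|\Sigma'\|+\|S\|\le C$.

Let $a$ and $b$ belong to sites $i\ne j$, and put $\bar f(y)=\EE f(y;\xi)$. The seeds are independent, so $\Sigma_{ab}=\EE[\bar f_a(W_i)\bar f_b(W_j)]$. Let $\varphi(s)$ be this expectation when the cross-covariance $S_{ij}$ is replaced by $sS_{ij}$, for $s\in[0,1]$. Gaussian interpolation gives
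\[
\varphi'(s)=\EE\big[\nabla\bar f_a(W_i)^\top S_{ij}\nabla\bar f_b(W_j)\big],\qquad|\varphi''(s)|\le C\|S_{ij}\|^2 .
\]
By \eqref{eq:centred}, $\varphi(0)=\varphi'(0)=0$. Hence $|\Sigma_{ab}|\le C\|S_{ij}\|^2$. The rows of $S$ have bounded norm, so
\[
\|\Sigma-\Sigma'\|_F^2\le C\sum_{a,b}(S^\circ_{ab})^4\le CN\iota(S^\circ).
\]
Thus $\varepsilon_0\le C\iota(S^\circ)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subg}]
For a unit vector $u$, the tail assumption gives $\mathbb P(\|Xu\|^2>s)\le2^Ne^{-cds}$. A union bound over a net of the sphere shows that $\|X\|\le C$ with probability tending to one. We work on this event.

Let $\iota^\circ(P)$ be $\iota$ of the off-diagonal part of $P$. It is $1$-Lipschitz for the operator norm, and it is at most $\|P\|_F/\sqrt N$. The blocks $M^{ts}$ have zero diagonal. By Corollary~\ref{cor:single}, it suffices to show that $\iota^\circ(M^{ts})$ and $\iota^\circ(S^{ts})$ tend to zero uniformly.

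The time blocks of $V$, $\chi$ and $\Sigma'$ are diagonal and bounded. So $M^{ts}$ and $S^{ts}$ are sums of boundedly many products, of bounded length, of bounded diagonal matrices and the matrices $A=XX^\top$, $A^{1/2}$ and $\mathbf 1\mathbf 1^\top/N$. A product containing the last factor has rank at most one and is negligible. The matrix $A^{1/2}$ is a uniform limit of polynomials in $A$. It therefore suffices to prove that, for each $k\ge0$,
\[
\sup\iota^\circ(P)\to0\ \text{ in probability},\qquad P=AD_1AD_2\cdots D_kA,
\]
where the supremum is over diagonal matrices with $\|D_l\|\le1$.

We use induction on $k$. Fix $\tau>0$. At a cost of $\tau$ in $\iota^\circ$, we may restrict $(D_l)$ to a deterministic grid with at most $e^{C'N}$ points, where $C'$ depends on $(\tau,k,L)$. Fix an integer $r$ and a number $\beta>0$, to be chosen below.

Suppose that $\iota^\circ(P)\ge\tau$ at some grid point. A fixed fraction of the rows then has an off-diagonal entry of modulus at least $\tau/2$. Each row or column has at most $C/\tau^2$ such entries. So there are at least $c'N$ disjoint pairs $(i,j)$ with $|P_{ij}|\ge\tau/2$, for a constant $c'>0$.

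Call $i$ \emph{good} if all off-diagonal entries in row $i$ are at most $\beta$ in modulus, in every shorter product $AD_l\cdots D_{l'}A$ of consecutive factors of $P$, including $A$ itself when $k\ge1$. By the induction hypothesis, with probability tending to one, at most $c'N/2$ indices fail to be good, uniformly over the grid. We can then select $r$ disjoint pairs of good indices. Let $I$ be their union.

Let $D_l^I$ be $D_l$ with its entries in $I$ set to zero, and let $P^I$ be the corresponding product. Expand each $D_l^I$ as $D_l-(D_l-D_l^I)$. For a selected pair $(i,j)$, this writes $P^I_{ij}-P_{ij}$ as a sum of at most $(2r+1)^k$ terms. Up to a factor of modulus at most one, each term is a product of entries of shorter products, along a path from $i$ to $j$ inside $I$. As $i\ne j$, some step of the path is off-diagonal. Hence
\[
|P^I_{ij}-P_{ij}|\le C(2r+1)^k\beta\le\tau/4,
\]
once $\beta$ is small enough in terms of $r$. So $|P^I_{ij}|\ge\tau/4$ for all $r$ pairs.

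Now $P^I_{ij}=x_i^\top Yx_j$, where $Y=(X^\top D_1^IX)\cdots(X^\top D_k^IX)$ depends only on the rows outside $I$. On our event, $\|Y^\top x_i\|\le C$. Fix the grid point and the pairs, and condition on all rows except the $r$ second members. The probability that every pair satisfies both $\|Y^\top x_i\|\le C$ and $|x_i^\top Yx_j|\ge\tau/4$ is at most $(2e^{-c\tau^2d})^r$, where $c$ does not depend on $r$. A union bound gives
\[
e^{C'N}N^{2r}\big(2e^{-c\tau^2d}\big)^r,
\]
which tends to zero when $r$ is a large enough constant. This completes the induction.
\end{proof}

\end{document}
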